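# Predict a Scale: Optimal Co-Design of Predictor and Algorithm for Frequency Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A learning-augmented algorithm has two parts, a predictor and an algorithm, and (Du et al., 2021) proposed optimizing them together. We solve this joint problem for frequency estimation, up to a constant factor in error and a squared logarithmic factor in space. We allow any distribution of features and frequencies that is independent across keys, with an adversary who orders the stream and may vary each frequency by a factor of two. The optimal predictor outputs a *scale* for each key, and it is the minimizer of an explicit convex loss. The optimal algorithm divides each update by this scale and passes it to a single standard sketch. Our main theorem is a matching lower bound, for each distribution, against every streaming algorithm using every predictor. The coverage statistic of (Du et al., 2021) emerges as the special case of one-sided error and perfectly informative features, while in general optimizing coverage can lose polynomial factors. Finally, for frequency-weighted error on randomly ordered streams, we show that no predictor saves more than a polylogarithmic factor in space.

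## 1. Introduction

Algorithms with predictions use a machine learning model to adapt to the inputs they are likely to see. Frequency estimation, where we must approximate the count of each key in a data stream using little memory, was among the first problems treated this way. In (Hsu et al., 2019), a model flags keys that it expects to be frequent. These keys are *screened* and counted exactly, and the rest share a sketch.

The authors of (Du et al., 2021) observed that the real design problem is

$$\max_{\theta\in\Theta,\;A\in\mathcal A}\mathcal M(\theta,A),$$

where $\theta$ is the predictor, $A$ is the algorithm, and $\mathcal M$ measures performance. They fixed $A$ to be the learned count-min sketch and looked for a simple statistic of $\theta$ that tracks $\mathcal M$. Their answer was *coverage*, the fraction of the stream belonging to screened keys, and they trained for it with a heuristic objective called BatchRank.

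This leaves the joint problem open. We do not know whether screening is the right use of a model, what a model should predict for the best algorithm, or what loss should train it. These questions cannot be settled by analyzing one sketch at a time. They require a lower bound that covers all algorithms and that depends on exactly what the features reveal about the frequencies.

We prove such a bound, taking $\Theta$ to be all predictors and $\mathcal A$ to be all one-pass streaming algorithms. Our contributions are the following.

- We introduce the *scaled sketch*, which divides each key's updates by a predicted scale. We give a convex, differentiable, per-example loss for learning the scales, and show that excess loss translates linearly into error and space.
- We prove that this pair is optimal on every distribution, up to a constant in error and a squared logarithm in space. The scaled count sketch is optimal among all algorithms, and the scaled count-min sketch is optimal among those that never underestimate. We make no Zipfian assumption and allow arbitrary query weights.
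- We recover coverage as a special case, and give an example where a coverage-optimal predictor loses polynomial factors whichever algorithm uses it.
- We give a prediction-free algorithm for randomly ordered streams. On every frequency vector it matches the frequency-weighted error achievable with an ideal predictor, using polylogarithmically more space.

Proofs are collected in Appendix A.

### 1.1. Related Work

**Learned Frequency Estimation** Following (Hsu et al., 2019), sharper analyses and better algorithms for Zipfian inputs appear in (Aamand et al., 2023; 2025). The lower bounds in these papers concern particular algorithms. We take from (Aamand et al., 2023) the idea of rounding small estimates to zero. The structure of (Nishishita et al., 2025), like the Bloom filters of (Vaidya et al., 2021), partitions keys by a given score and tunes each part separately. Our scales play a similar role, but we also determine what the score should be and compare against all algorithms. Rescaling keys before sketching, with random scales, is the basis of precision sampling (Andoni et al., 2011), and (Cohen et al., 2020) use predictions as sampling weights.

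**Losses for Learned Algorithms** The papers (Anand et al., 2020) and (Khodak et al., 2022) derive training losses from the guarantees of specific algorithms. Our loss additionally certifies that no other algorithm does much better. We obtain it by integrating a monotone optimality condition, a standard device in forecasting (Gneiting, 2011).

**Streaming Lower Bounds** Worst-case bounds for frequency estimation come from multiparty disjointness, through information complexity and Hellinger distance (Bar-Yossef et al., 2004; Jayram, 2009). For deterministic and one-sided algorithms, see (Kamath et al., 2021; Indyk et al., 2022). Our accounting of memory is a continuous-time form of the information measure of (Braverman et al., 2020; 2024), and (Braverman & Zamir, 2025) combine disjointness instances of several sizes in one stream. These works choose their own hard frequencies. Here the distribution and the side information are given to us, and our main step is to build a hard stream out of them.

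**Doing Without Predictions** For the Zipf distribution with parameter 1, (Schmierer & Bercea, 2026) show that a logarithmic factor in space replaces a perfect oracle. They also find experimentally that randomized admission, in the style of (Estan & Varghese, 2003; Ben Basat et al., 2019), matches learned methods. They ask for a theory of such policies and for results at lower skew. Section 6 analyzes a policy of this kind on all inputs in random order.

## 2. Preliminaries

**Instances** The key set is $[n]$. Key $i$ has *features* $x_i$, which include its identity, a *size* $F_i$, and a *query weight* $w_i$. An *instance* specifies an arbitrary finitely supported law for each triple $(x_i,F_i,w_i)$, and the triples are independent across keys. Sizes are even integers in $[0,N]$ and weights lie in $[0,N]$. To avoid degenerate cases, we assume that $w_i>0$ whenever $F_i>0$, and that $P(F_i>0\mid x_i)>0$. We write $\Lambda=\lceil\log_2(2nN)\rceil$.

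An adversary sees the triples and chooses a stream of unit insertions, in any order, whose frequencies satisfy

$$F_i/2\le f_i\le F_i .$$

The slack expresses that features can reveal the magnitude of a count but not its exact value. Without it, an ideal predictor would need no stream at all. Our upper bounds use only $f_i\le F_i$. The model includes ideal predictors ($x_i$ determines $F_i$), the absence of a predictor, and noisy heavy-hitter oracles whose miss rate depends on the size.

**Algorithms and Error** An *$S$-bit algorithm* makes one pass with $S$ bits of writable memory and then outputs estimates $\tilde f_i$. It has unlimited time and free access to the instance, to all the features, and to a random string hidden from the adversary. It can therefore evaluate any predictor at no cost. Its *error* is the supremum over adversaries of

$$\mathbb E\sum_i w_i\,|\tilde f_i-f_i| .$$

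With $w_i=F_i$, this is within a factor of two of the frequency-weighted error used in (Hsu et al., 2019; Du et al., 2021).

We treat two classes of algorithms together, indexed by $p$. For $p=2$ there is no restriction. For $p=1$ the algorithm must be *one-sided*: on every stream whatsoever, $\tilde f_i\ge f_i$ with probability one. Define

$$e_1(F,\sigma)=\sigma,\qquad e_2(F,\sigma)=\min(F,\sigma).$$

**The Scaled Sketch** Each layer of a count-min sketch (Cormode & Muthukrishnan, 2005) hashes the keys into cells and adds up their values. A query returns the minimum of the key's cells. The count sketch (Charikar et al., 2004) also applies random signs, and returns the median.

A *predictor* is a real function $g$ of the features. It assigns key $i$ the *scale* $\sigma_i=e^{g(x_i)}$, which is the additive error we are willing to make on that key. Let $\rho_i$ be the largest power of two not exceeding $\max(1,\min(\sigma_i,nN))$.

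**Algorithm 1** Scaled Sketch

```
input: predictor g, capacity K, failure probability δ, p ∈ {1,2}
Initialize a count-min sketch (p = 1) or a count sketch (p = 2)
    of width 2000K with O(log(n/δ)) layers, and set m = 0
for each arrival of a key i do
    give (i, 1/ρ_i) to the sketch and increment m
end for
on query i, let z be the sketch's estimate for i
    if p = 1 then return min(m, floor(ρ_i z))
    else if z < 1/2 then return 0
    else return min(m, round(ρ_i z))
```

If the stream is longer than $nN$, the algorithm stops counting and answers $+\infty$. Thus for $p=1$ it is one-sided on every stream.

## 3. A Convex Loss for Predicting Scales

A small scale gives a key an accurate estimate, but makes that key noisier for all the others. We measure these two effects by the *distortion* and the *load* of the predictor:

$$D(g)=\sum_i\mathbb E\big[w_i\,e_p(F_i,\sigma_i)\big],\qquad L(g)=\sum_i\mathbb E\min\big(1,(F_i/\sigma_i)^p\big).$$

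A key with scale near zero has no distortion and, if present, one unit of load. It behaves like a key with an explicit counter.

**Theorem 3.1.** *Let $g$ be any predictor.*

1. *On any stream with all $f_i\le N$ and $\sum_i\min(1,(f_i/\sigma_i)^p)\le K$, with probability at least $1-\delta$ Algorithm 1 satisfies $|\tilde f_i-f_i|\le e_p(f_i,\sigma_i)$ for all $i$.*
2. *On any instance, with suitable $K$ and $\delta$, it uses $O((L(g)+\Lambda)\Lambda^2)$ bits and has error at most $D(g)+1/(nN)$.*

This suggests putting a price $\lambda>0$ on space and minimizing $D+\lambda L$. That objective is not convex. We instead ask that the two terms be *balanced* at every feature value. Their difference is monotone in the prediction, so its integral is a convex loss.

Let $a(u)=e^u$ for $u\le0$ and $a(u)=1+u$ for $u\ge 0$. For a prediction $y=g(x)$ on an example with size $F$ and weight $w$, define

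$$\psi_1(y;F,w)=w\,e^{y}+\lambda\,a(\ln F-y),$$

$$\psi_2(y;F,w)=wF\,a(y-\ln F)+\frac\lambda2\,a\big(2(\ln F-y)\big),$$

where terms containing $\ln F$ are zero when $F=0$. With $\sigma=e^y$, both satisfy

$$\frac{\partial\psi_p}{\partial y}=w\,e_p(F,\sigma)-\lambda\min\big(1,(F/\sigma)^p\big).\tag{1}$$

We call $\Psi(g)=\sum_i\mathbb E\,\psi_p(g(x_i);F_i,w_i)$ the *risk* of $g$.

**Theorem 3.2.** *The loss $\psi_p$ is convex and continuously differentiable in $y$. The risk has a unique minimizer $g_\lambda$. Its load $B_\lambda=L(g_\lambda)$ has the following properties.*

1. *$D(g_\lambda)=\lambda B_\lambda$.*
2. *As $\lambda$ varies, $B_\lambda$ takes every value strictly between $0$ and the expected number of keys with $F_i>0$.*
3. *Every predictor $g$ satisfies*
$$D(g)+\lambda L(g)\le 3\lambda B_\lambda+4\big(\Psi(g)-\Psi(g_\lambda)\big).$$

By part 2, tuning $\lambda$ reaches every budget short of storing all the keys. By part 3, training need not be exact, since an excess risk of $\lambda B_\lambda$ costs only a factor of 7 in distortion and load. BatchRank normalizes within batches to imitate a global budget on the number of screened keys. Here the price $\lambda$ enforces the budget one example at a time.

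## 4. A Sufficient Statistic for All Streaming Algorithms

Our main result is that the curve $\lambda\mapsto B_\lambda$ determines the best possible tradeoff between space and error.

**Theorem 4.1.** *Fix any instance, any $p\in\{1,2\}$, and any $\lambda>0$. Every $S$-bit algorithm, assumed one-sided if $p=1$, has error at least*

$$\frac{\lambda}{80}\,\big(B_\lambda-3000\,S\big).$$

Combining this with Theorems 3.1 and 3.2 solves the joint design problem.

**Corollary 4.1.1.** *Suppose $B=B_\lambda\ge\Lambda$. The scaled sketch with predictor $g_\lambda$ has error at most $\lambda B+1/(nN)$ using $O(B\Lambda^2)$ bits. No algorithm in the same class, with any predictor, has error below $\lambda B/160$ using $B/6000$ bits.*

The lower bound covers counter-based algorithms, conservative updates, learned hash functions and neural sketches, even if they are designed for the particular instance.

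**Remark.** We may also take $x_i$ to be the output on key $i$ of a model that has already been trained. Then $g_\lambda$ is a recalibration of that model, and $B_\lambda$ measures what the model is worth to the best algorithm that uses it. In this sense $B_\lambda$ is an approximately sufficient statistic that does not depend on a choice of algorithm.

### 4.1. Why no algorithm does better

An algorithm could hope to beat the scaled sketch by noticing important keys as the stream goes by. The adversary prevents this by making each key either a *decoy* or a *target*. A decoy may appear in one burst at a random time. A target may appear in $t$ bursts, each of which looks like the burst of a decoy with the same features.

Let $q$ measure how long the algorithm's memory retains the effect of one burst. The decoys are independent, so these quantities sum to $O(S)$ over all keys. To detect a target, the algorithm must carry information from one of its bursts to the next. This requires $q=\Omega(1/t^2)$. A one-sided algorithm must also certify that bursts did not occur, which requires $q=\Omega(1/t)$. These two rates give the exponent $p$ in the load.

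The difficulty is that keys with the same features can have very different sizes. Those that create the load need not be those that suffer the distortion. We therefore have each decoy imagine a target, drawn in proportion to distortion, and each target imagine a decoy, drawn in proportion to load. Both use the smaller of the two sizes for their bursts. A change of measure then matches the two costs, with no loss from the number of different sizes.

## 5. When Coverage Suffices

In this section $w_i=F_i$. For a vector $\boldsymbol F$, let $T_p(\boldsymbol F,k)$ be the sum of the $p$th powers of all but its $\lfloor k\rfloor$ largest entries.

### 5.1. Features that determine the size

**Theorem 5.1.** *Suppose the sizes are deterministic, and let $B=B_\lambda$. Then*

$$\frac{T_1(\boldsymbol F,B)^2}{B}\le\lambda B\le\frac{4\,T_1(\boldsymbol F,B/2)^2}{B}\qquad (p=1),$$

$$T_2(\boldsymbol F,B)\le\lambda B\le 2\,T_2(\boldsymbol F,B/2)\qquad(p=2).$$

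The quantity $T_1(\boldsymbol F,B)$ is the mass left after ideal screening. So for $p=1$ the optimal error is proportional to $(1-\text{coverage})^2/B$. This is the expression that (Du et al., 2021) derived for a count-min sketch with one layer, and it now applies to all one-sided algorithms. For unrestricted algorithms, the squared frequencies are what should be covered.

### 5.2. Features that leave uncertainty

Coverage depends on the features only through $\mathbb E[F_i\mid x_i]$. It cannot distinguish a key of reliably moderate size from a key that is usually tiny and occasionally huge. The best algorithm treats these very differently.

**Theorem 5.2.** *For infinitely many $n$ there is an instance with a one-bit feature such that, for both values of $p$:*

1. *$\mathbb E[F_i\mid x_i]$ is constant, so a constant predictor maximizes the expected total size of the screened keys at every budget.*
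2. *Every algorithm that ignores the bit and uses at most $n^{1/2}/3000$ bits has error $\Omega(n^{1/6})$ times that of a scaled sketch using $O(n^{1/3}\log^2n)$ bits.*

## 6. A Random Model of Arrivals

The adversary of Theorem 4.1 controls the order of the stream. When choosing their screening threshold, (Du et al., 2021) assume instead that the order is uniformly random. Under this assumption, and for frequency-weighted error, the joint problem has a different solution: the predictor can be dropped.

**Theorem 6.1.** *Let $k\ge1$ be an integer and let streams arrive in uniformly random order.*

1. *There is an algorithm using $O(k\Lambda^5)$ bits and no features such that, for every $\boldsymbol f\in\{0,\dots,N\}^n$, with probability at least $1-(nN)^{-3}$,*
$$\sum_i f_i\,|\tilde f_i-f_i|\le 2\,T_2(\boldsymbol f,k).$$
2. *Fix any sizes $\boldsymbol F$, and let the $f_i$ be independent and uniform on $\{F_i/2,F_i\}$. Every algorithm that knows $\boldsymbol F$ and uses at most $k/8$ bits has*
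$$\mathbb E\sum_i f_i\,|\tilde f_i-f_i|\ge T_2(\boldsymbol F,k)/16 .$$

Since $T_2(\boldsymbol f,k)\le T_2(\boldsymbol F,k)$, even knowing every size saves only a constant in error and a polylogarithmic factor in space. In arbitrary order, by Theorem 5.2, a single feature bit can save polynomial factors in both.

The reason is that in random order a frequent key reveals itself early. Our algorithm undercounts key $i$ by at most $T_2(\boldsymbol f,k)/(kf_i)$, so its error falls as fast as the query weight grows.

## 7. Conclusion and Future Work

We have determined what a predictor for frequency estimation should output, which loss should train it, and which algorithm should use it. One convex risk yields both the algorithm and a proof that no other pairing does much better. We expect that other learned data structures have losses with this property.

Several questions remain. Our bounds differ by a factor of $\Lambda^2$ in space, so they do not rank methods that differ only by logarithms. The lower bound uses independence across keys, and strongly correlated frequencies may call for a richer prediction than a scale. We also do not charge for storing the model. Finally, we have not optimized constants or run experiments, and it would be useful to compare $\psi_p$ with BatchRank on network traces.

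## A. Proofs

For distributions $P,Q$ on a finite set, write

$$\mathrm{hel}^2(P,Q)=\tfrac12\sum\big(\sqrt P-\sqrt Q\big)^2=1-\sum\sqrt{PQ},\qquad \mathrm{ov}(P,Q)=\sum\min(P,Q).$$

Let $X$ be a fair bit, and let $M$ have law $P$ when $X=0$ and $Q$ when $X=1$. We use three standard facts.

- **(F1)** In bits, $I(M;X)\ge\mathrm{hel}^2(P,Q)$ (Bar-Yossef et al., 2004).
- **(F2)** $\mathrm{ov}(P,Q)\ge1-\sqrt{2\,\mathrm{hel}^2(P,Q)}$.
- **(F3)** If a quantity takes two values at distance $\Delta$ according to $X$, every estimate of it from $M$ has expected absolute error at least $\frac\Delta2\,\mathrm{ov}(P,Q)$. This follows from the triangle inequality.

### A.1. Proof of Theorem 3.1

**Part 1.** Let $z_i=f_i/\rho_i$. We first compare $\min(1,z_i^p)$ with $\min(1,(f_i/\sigma_i)^p)$. If $\sigma_i<1$ they are equal, because $f_i$ is an integer. If $1\le\sigma_i\le nN$, the first is at most four times the second. If $\sigma_i>nN$, the first is at most $2/n$. As $K$ is a positive integer,

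$$\sum_i\min(1,z_i^p)\le4K+2\le6K.$$

Fix a key $i$ and a layer. The probability that $i$ shares its cell with another key having $z_j>1$ is at most $6/2000$. The other keys with $z_j\le1$ contribute noise whose $p$th absolute moment is at most $6/2000$. By Markov's inequality this noise exceeds $1/8$ in absolute value with probability at most $384/2000$. So each layer is accurate to within $1/8$ with probability at least $3/4$. Taking the minimum or median of $O(\log(n/\delta))$ layers, with probability at least $1-\delta$ every $z_i$ is estimated to within $1/8$.

Assume this event. Capping an estimate at $m\ge f_i$ cannot hurt. If $\rho_i=1$, the output is exact. Otherwise $\rho_i\le\sigma_i$, and there are three cases.

- If $p=1$, the error is at most $\rho_i/8\le\sigma_i$.
- If $p=2$ and $z<1/2$, then $f_i<5\rho_i/8$, and the error is $f_i=\min(f_i,\sigma_i)$.
- If $p=2$ and $z\ge1/2$, then $f_i\ge3\rho_i/8$. Rounding at most doubles the distance to an integer, so the error is at most $\rho_i/4\le\min(f_i,\sigma_i)$.

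**Part 2.** Take $K=\lceil6L(g)\rceil+3\Lambda$ and $\delta=(2nN)^{-3}$. The sum $\sum_i\min(1,(F_i/\sigma_i)^p)$ has independent terms in $[0,1]$ and mean at most $K/6$. By the Chernoff bound it exceeds $K$ with probability at most $2^{-K}\le\delta$.

Since $f_i\le F_i$, outside an event of probability $2\delta$ each key has error at most $e_p(F_i,\sigma_i)$. The weighted error never exceeds $(nN)^2$, so that event contributes at most $1/(nN)$. There are $O(K\Lambda)$ cells. Each holds a multiple of $1/\max_i\rho_i$ of magnitude at most $nN$, which takes $O(\Lambda)$ bits. ∎

### A.2. Proof of Theorem 3.2

Equation 1 follows from $a'(u)=\min(1,e^u)$. Its right side is continuous and nondecreasing in $y$, which gives convexity and continuous differentiability.

The risk separates over feature values. Fix one, say $x$, and put

$$d(y)=\mathbb E[w\,e_p(F,e^y)\mid x],\qquad l(y)=\mathbb E[\min(1,F^pe^{-py})\mid x].$$

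The conditional risk has derivative $d-\lambda l$. Both $d$ and $l$ are positive and continuous, with $d$ nondecreasing and $l$ nonincreasing. Let $F_{\max}$ be the largest possible size given $x$. Then $d$ is strictly increasing where $e^y<F_{\max}$, and $l$ is strictly decreasing where $e^y>F_{\max}$. Also $d\to0$ as $y\to-\infty$, and $l\to0$ as $y\to\infty$.

Hence $d/l$ is a continuous increasing bijection from $\mathbb R$ to $(0,\infty)$. The conditional risk has a unique minimizer $y^*$, characterized by

$$d(y^*)=\lambda\,l(y^*).\tag{2}$$

Averaging over features and summing over keys gives part 1. As $\lambda$ goes from $0$ to $\infty$, $y^*$ moves continuously from $-\infty$ to $\infty$, and $l(y^*)$ moves from $P(F>0\mid x)$ to $0$. This gives part 2.

For part 3, fix a prediction $y$, and let $\Delta$ be its excess conditional risk. Let $v$ be the common value in Equation 2, and let $z=\max(d(y),\lambda l(y))\ge v$. Between $y^*$ and $y$, one of the functions $d$ and $\lambda l$ is at least $v$ and the other is at most $v$.

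The logarithms of both functions are 2-Lipschitz. So $|y-y^*|\ge\frac12\ln(z/v)$, and at distance $u$ from $y$ the larger function is at least $ze^{-2u}$. Therefore

$$\Delta\ge\int_0^{\frac12\ln(z/v)}\big(ze^{-2u}-v\big)\,du=\frac12\Big(z-v-v\ln\frac zv\Big)\ge\frac z4-\frac v2,$$

where we used $\ln r\le r/2$. Thus $d(y)+\lambda l(y)\le z+v\le3v+4\Delta$. Averaging and summing completes the proof. ∎

### A.3. Proof of Theorem 4.1

We describe a randomized adversary. Condition on the features and on the algorithm's random string, so that the algorithm is deterministic with at most $2^S$ states. There are countably many streams, so for $p=1$ almost every string gives an algorithm that never underestimates. The pairs $(F_i,w_i)$ remain independent.

**Notation for one key.** We omit the index $i$ where it is clear. Let $\sigma=e^{g_\lambda(x_i)}$ and $e_p=e_p(F,\sigma)$, and put

$$D_i=\mathbb E[w\,e_p],\qquad L_i=\mathbb E\min(1,(F/\sigma)^p).$$

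By Equation 2, $D_i=\lambda L_i>0$. Define the integers

$$s=\lceil\sigma\rceil,\qquad H=\min(F/2,s),\qquad G=\begin{cases}s&p=1,\\H&p=2.\end{cases}$$

If $\sigma\ge1$, then $s\le2\sigma$ and so $H/s\ge\frac14\min(1,F/\sigma)$. If $\sigma<1$, both $H/s$ and $\min(1,F/\sigma)$ equal $1_{F>0}$. Consequently

$$\mathbb E[H^p]\ge s^pL_i/16,\qquad\text{and also}\qquad G\ge e_p/2.\tag{3}$$

Define two probability distributions on $\{1,\dots,s\}$ by

$$\mu(j)=\frac{j^p\,P(H=j)}{\mathbb E[H^p]},\qquad\nu(j)=\frac{\mathbb E[w\,e_p\,1_{G=j}]}{D_i}.$$

**The stream.** The first part of the stream is ordered by times in $[0,1]$, which are almost surely distinct. A *burst of size $h$* is $h$ consecutive copies of a key. Each key is independently a decoy or a target, with probability $1/2$ each.

- A *decoy* draws $G'\sim\nu$, a uniform time, and a fair bit $X_i$. If $X_i=1$, it has a burst of size $\min(H,G')$ at that time.
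- A *target* draws $H'\sim\mu$ and sets $h=\min(H',G)$ and $t=\lfloor G/h\rfloor$, with $t=0$ if $G=0$. It draws $t$ uniform times and a bit $Y_i$, which is fair if $p=2$ and always $0$ if $p=1$. If $Y_i=1$, it has a burst of size $h$ at each of the $t$ times.

All draws are independent. After time $1$ we append $F_i/2$ copies of each key $i$, in a fixed order. Each key appears at most $H\le F/2$ times in the first part, so $F_i/2\le f_i\le F_i$.

Let $W_i$ consist of $(F_i,w_i)$ and all of key $i$'s random choices except $X_i$. Let $W=(W_j)_j$ and $W_{-i}=(W_j)_{j\ne i}$.

**Retention.** Fix $i$, and call the first part of the stream with key $i$ removed the *background*. Given $W_{-i}$, its only randomness is the decoy bits, so its portions in disjoint time intervals are independent. Let $M^{-i}_u$ be the state after reading the background up to time $u$.

For a state $M$ and times $u<v$, let $P^h_{u,v}(M)$ be the law, given $W_{-i}$, of the state reached from $M$ by reading $h$ copies of $i$ and then the background in $(u,v]$. Define

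$$\gamma_i(h,u,v)=\mathbb E\;\mathrm{hel}^2\big(P^0_{u,v}(M_u^{-i}),\,P^h_{u,v}(M_u^{-i})\big),$$

where the expectation is over $W_{-i}$ and $M_u^{-i}$. Set

$$q_i(h)=\iint_{0<u<v<1}\gamma_i(h,u,v)\,du\,dv+\int_0^1\gamma_i(h,u,1)\,du,\qquad Q_i=\mathbb E\,q_i(\min(H,G')).$$

In $Q_i$, the variable $H$ has its true law and $G'\sim\nu$ is independent of it.

**Lemma A.1.** $\sum_iQ_i\le4S$.

*Proof.* Fix $v\in(0,1]$ and let $M_v$ be the algorithm's state at time $v$. Condition on $W$. The decoy bits are independent and fair, and $M_v$ has at most $S$ bits of information about them. Applying the chain rule in order of time gives

$$S\ge\sum_{i\text{ decoy}}I\big(M_v;X_i\mid\text{bits of earlier decoys}\big).$$

Suppose decoy $i$ has time $u<v$ and burst size $h$. The earlier bits determine $M_u^{-i}$. Given them, $M_v$ has law $P^0_{u,v}(M_u^{-i})$ if $X_i=0$ and $P^h_{u,v}(M_u^{-i})$ if $X_i=1$. We apply (F1) and average over $W$, using that $W_i$ is independent of $W_{-i}$:

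$$S\ge\frac12\sum_i\mathbb E\int_0^v\gamma_i\big(\min(H,G'),u,v\big)\,du .$$

Integrating over $v\in(0,1)$ and adding the case $v=1$ gives $2S\ge\frac12\sum_iQ_i$. ∎

The next lemma is a standard estimate for Hellinger processes (see Jacod & Shiryaev, 2003), and we include a proof. What matters for us is that the expectation is under one chain only.

**Lemma A.2.** *Let $\mathsf P$ and $\mathsf Q$ be laws of finite Markov chains $(M_1,\dots,M_{t+1})$ with the same initial law and with kernels $P_b$ and $Q_b$. Let $\eta_b=\mathrm{hel}^2(P_b(M_b),Q_b(M_b))$ and $\varepsilon=\mathbb E_{\mathsf P}\sum_b\eta_b$. Then $\mathrm{ov}(\mathsf P,\mathsf Q)\ge(1-44\varepsilon)/5$.*

*Proof.* Work under $\mathsf P$. Let $r_b$ be the ratio of the probabilities of the $b$th transition under $Q_b$ and $P_b$, and let $Z_b=\sqrt{r_b}-1$. Given $M_1,\dots,M_b$, the variable $Z_b$ has mean $-\eta_b$ and second moment at most $2\eta_b$. So $\sum_b(Z_b+\eta_b)$ is a sum of martingale differences, with variance at most $2\varepsilon$.

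By the inequalities of Markov and Chebyshev, the events

$$\sum_b\eta_b\le\tfrac14,\qquad\sum_bZ_b^2\le\tfrac14,\qquad\Big|\sum_b(Z_b+\eta_b)\Big|\le\tfrac14$$

fail with probability at most $4\varepsilon$, $8\varepsilon$ and $32\varepsilon$, respectively. When all three hold, every $|Z_b|\le1/2$, so $\ln(1+Z_b)\ge Z_b-Z_b^2$. Then $\prod_br_b\ge e^{-3/2}>1/5$. The lemma follows from $\mathrm{ov}(\mathsf P,\mathsf Q)=\mathbb E_{\mathsf P}\min(1,\prod_br_b)$. ∎

**Lemma A.3.** *Condition on key $i$ being a target and on $(F,w,H')$, with $G\ge1$. Then*

$$\mathbb E\,|\tilde f_i-f_i|\ge\frac{e_p}{40}\big(1-44\,t^p\,q_i(h)\big).$$

*Proof.* Since $h\le G$, Equation 3 gives $th\ge G/2\ge e_p/4$.

Let $u_1<\dots<u_t$ be the target's times, and put $u_{t+1}=1$. For $b\le t$ let $M_b$ be the state just before time $u_b$, and let $M_{t+1}$ be the state at time $1$. Given $W_{-i}$ and the times, these states form a Markov chain. Its kernels are $P^0_{u_b,u_{b+1}}$ when $Y_i=0$ and $P^h_{u_b,u_{b+1}}$ when $Y_i=1$, and the initial law is the same in both cases. The appended part of the stream is fixed by the conditioning, so $\tilde f_i$ is a function of $M_{t+1}$.

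Define $\eta_b$ from these kernels as in Lemma A.2. When $Y_i=0$ we have $M_b=M^{-i}_{u_b}$. Averaging over $W_{-i}$ and the times therefore gives

$$\mathbb E\Big[\sum_b\eta_b\;\Big|\;Y_i=0\Big]=\mathbb E\sum_b\gamma_i(h,u_b,u_{b+1}).$$

We bound the terms with $b<t$ by the sum over all pairs of the target's times. We bound the term $b=t$ by the sum of $\gamma_i(h,u,1)$ over all of its times $u$. This yields

$$\mathbb E\Big[\sum_b\eta_b\;\Big|\;Y_i=0\Big]\le t(t-1)\iint_{u<v}\gamma_i(h,u,v)\,du\,dv+t\int_0^1\gamma_i(h,u,1)\,du\le t^2q_i(h).\tag{4}$$

*Case $p=2$.* The two values of $f_i$ differ by $th$. Given $W_{-i}$ and the times, (F3) shows that the expected error is at least $e_p/8$ times the overlap of the two chains. Now apply Lemma A.2, average, and use Equation 4.

*Case $p=1$.* Here $Y_i=0$. Call step $b$ *ambiguous* if $M_{b+1}$ lies in the support of $P^h_{u_b,u_{b+1}}(M_b)$, and let $J$ be the number of ambiguous steps. For any $P$ and $Q$, the $P$-mass outside the support of $Q$ is at most $2\,\mathrm{hel}^2(P,Q)$. By Equation 4, $\mathbb E J\ge t-2t^2q_i(h)$.

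For each ambiguous step, some segment of updates containing $h$ copies of $i$ also takes $M_b$ to $M_{b+1}$. Substituting all these segments produces a stream with the same final state in which key $i$ has frequency $f_i+Jh$. The algorithm does not underestimate on that stream, so $\tilde f_i\ge f_i+Jh$. Hence

$$\mathbb E\,|\tilde f_i-f_i|\ge th\,\mathbb E[J/t]\ge\frac{e_1}4\max\big(0,1-2t\,q_i(h)\big),$$

which implies the claim. ∎

**Completing the proof.** Key $i$ is a target with probability $1/2$. Multiply Lemma A.3 by $w$ and average, noting that $e_p=0$ when $G=0$. Since $h$ and $t$ depend only on $(G,H')$, the definition of $\nu$ gives

$$\mathbb E\big[w_i|\tilde f_i-f_i|\big]\ge\frac{D_i}{80}\Big(1-44\;\mathbb E_{G\sim\nu,\,H'\sim\mu}\big[t^pq_i(h)\big]\Big).$$

We always have $H't\le s$. Indeed, if $H'\le G$ then $H't\le G\le s$, and otherwise $t=1$ and $H'\le s$. Writing $t(j,G)$ for the value of $t$ when $H'=j$, we get

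$$\mathbb E_{G\sim\nu,\,H'\sim\mu}\big[t^pq_i(h)\big]=\mathbb E_{G\sim\nu}\sum_{j\ge1}P(H=j)\,\frac{\big(j\,t(j,G)\big)^p}{\mathbb E[H^p]}\;q_i(\min(j,G))\le\frac{s^pQ_i}{\mathbb E[H^p]}\le\frac{16\,Q_i}{L_i},$$

where the last step is Equation 3. As $D_i=\lambda L_i$, key $i$ contributes at least $\frac\lambda{80}(L_i-704\,Q_i)$.

By Lemma A.1, the total error is at least $\frac{\lambda}{80}(\sum_iL_i-2816\,S)$. Averaging over the features and the random string turns $\sum_iL_i$ into $B_\lambda$. ∎

### A.4. Proof of Theorem 5.1

Equation 2 is solved by $\sigma_i=\lambda/F_i$ when $F_i\ge\sqrt\lambda$, and by $\sigma_i=\sqrt\lambda$ otherwise. Hence

$$B=\sum_i\min\big(1,F_i^p/\lambda^{p/2}\big).$$

At most $B$ keys have $F_i\ge\sqrt\lambda$, so $T_p(\boldsymbol F,B)\le\lambda^{p/2}B$. Bounding the $\lfloor B/2\rfloor$ largest terms by $1$ gives $B\le B/2+T_p(\boldsymbol F,B/2)/\lambda^{p/2}$. Together,

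$$T_p(\boldsymbol F,B)\le\lambda^{p/2}B\le2\,T_p(\boldsymbol F,B/2).$$

This is the claim for $p=2$. For $p=1$, square and divide by $B$. ∎

### A.5. Proof of Theorem 5.2

Let $r\ge16$ be an integer, and put $n=r^3$ and $N=2r^4$. The keys are identically distributed. With probability $1/r$ the feature bit is $1$ and $F=2r^2$. Otherwise the bit is $0$, in which case $F=2r^4$ with probability $1/(r^2+1)$ and $F=2$ otherwise. Both conditional means equal $2r^2$, which proves part 1.

For the scaled sketch, give scale $r^3$ to keys with bit $1$.

- For $p=1$, give the other keys scale $r^2$. Then $L\le5r$ and $D\le4nr^4$.
- For $p=2$, give the other keys scale $r$. Then $L\le7r$ and $D\le6nr^3$.

By Theorem 3.1, $O(r\log^2r)$ bits suffice for error $D+1$.

Now hide the bit. The minimizer $g_\lambda$ is then constant, and by Equation 2 every constant scale is the minimizer for some $\lambda$.

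- For $p=1$, choose $\sigma=r^{5/2}$. The keys of size $2r^2$ alone give $B_\lambda\ge2r^{3/2}$, and the distortion is $\lambda B_\lambda=2nr^{9/2}$.
- For $p=2$, choose $\sigma=r^{9/4}$. The keys of size $2r^2$ give $B_\lambda\ge4r^{3/2}$, and the keys of size $2r^4$ give $\lambda B_\lambda\ge nr^{17/4}$.

In both cases $n^{1/2}/3000\le B_\lambda/6000$, so Theorem 4.1 gives error at least $\lambda B_\lambda/160$. This exceeds the error of the scaled sketch by a factor $\Omega(r^{1/2})=\Omega(n^{1/6})$. ∎

### A.6. Proof of Theorem 6.1

**The algorithm.** Let $R=C\Lambda$ for a large integer constant $C$. We keep one table for each pair $(\ell,\pi)$ of powers of two with $1\le\ell\le4RnN$ and $1/N\le\pi\le1$. Each table has room for $300kR^2$ keys, and works as follows.

- It cuts the stream into windows of length $\ell$ and marks each arrival independently with probability $\pi$.
- A marked arrival of a key outside the table admits that key, if there is room. That arrival and the key's later arrivals are counted while it stays.
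- At the end of each complete window, it evicts every key that was present throughout the window and appeared in it fewer than $R$ times.

The estimate $\tilde f_i$ is the largest count held for $i$ in any table, or $0$ if there is none. Thus $\tilde f_i\le f_i$. There are $O(\Lambda^2)$ tables with $O(k\Lambda^2)$ entries of $O(\Lambda)$ bits each.

**Part 1.** Put $\tau=T_2(\boldsymbol f,k)/k$, so that

$$\sum_j\min(f_j^2,\tau)\le2k\tau=2\,T_2(\boldsymbol f,k).\tag{5}$$

It suffices to show that $f_i(f_i-\tilde f_i)\le\min(f_i^2,\tau)$ for all $i$. This is immediate when $f_i^2\le\tau$. So fix a key $i$ with $f=f_i>\sqrt\tau$, and call key $j$ *light* if $f_j<f/8$.

At most $128k$ keys are not light, and at most $2k$ keys have $f_j^2>\tau$. For $\tau>0$ this follows from Equation 5, and for $\tau=0$ at most $k$ keys appear at all. Frequencies are integers, so $f_j\le f_j^2$, and the keys with $f_j^2\le\tau$ have total frequency at most $2k\tau$. The light keys therefore have total frequency at most $2k\tau+kf$.

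Let $m$ be the stream length. Consider the table in which $2R\le f\ell/m<4R$ and $\pi$ is the least power of two that is at least $\min(1,Rf/\tau)$, with $\pi=1$ if $\tau=0$. This table exists because $m\le nN$ and $\tau<f^2\le fN$. It satisfies $\pi\tau\le2Rf$.

In a complete window, the expected number of arrivals is at least $2R$ for key $i$ and less than $R/2$ for each light key. In any window, the expected number of marked arrivals of light keys is at most

$$\pi(2k\tau+kf)\cdot\frac{4R}f\le20kR^2 .$$

Chernoff bounds apply to these counts, since sampling without replacement does not increase moment generating functions (Hoeffding, 1963). By a union bound, the following hold except with probability $\mathrm{poly}(nN)\,e^{-\Omega(R)}$.

1. Key $i$ appears at least $R$ times in every complete window.
2. Every light key appears fewer than $R$ times in every complete window.
3. Every window has at most $40kR^2$ marked arrivals of light keys.
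4. Key $i$ has fewer than $R/\pi$ unmarked arrivals before its first marked one, or before the stream ends if none is marked.

By property 2, a light key in the table was admitted in the current or the previous window. By property 3, the table never holds more than $128k+80kR^2$ keys, so it is never full. Key $i$ is thus admitted at its first marked arrival, and by property 1 it is never evicted.

If $\pi=1$, its count is exact. Otherwise property 4 gives $f-\tilde f_i\le R/\pi\le\tau/f$. A union bound over $i$, with $C$ large enough, proves part 1.

**Part 2.** Fix the random string and let $M$ be the final state. The $f_i$ are independent, so $\sum_iI(M;f_i)\le S\le k/8$. Hence all but at most $k$ keys have $I(M;f_i)\le1/8$.

For such a key with $F_i>0$, (F1) and (F2) show that the two conditional laws of $M$ have overlap at least $1/2$. By (F3), $\mathbb E|\tilde f_i-f_i|\ge F_i/8$. Since $f_i\ge F_i/2$, the key contributes at least $F_i^2/16$. Summing over these keys gives at least $T_2(\boldsymbol F,k)/16$. ∎
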